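# Real-Time Scheduling of Non-Preemptive Loads: A Dimension Threshold for the Convex Relaxation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the starting times of non-preemptive electric loads are fixed in advance, the scheduling problem differs from its convex relaxation by an amount independent of the number of loads $J$. This paper determines when the same holds in real time, where each start may depend on the information revealed so far. The answer is governed by the dimension $m$ of the space of load shapes. For $m\le4$, we give a causal rounding algorithm whose loss is independent of both $J$ and the number of scenarios. For $m\ge5$, we construct instances on which every causal schedule loses a positive power of $J$. For two-stage problems with $m\ge6$, we prove that the worst-case gap has order exactly $J^{1/2-3/(2(m-2))}$, and that a third stage strictly increases the exponent.

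## I. Introduction

Flexible demand is valuable to a renewable power system largely because it can react to generation that was not forecast. Many flexible loads, from appliance cycles to industrial batches, can be delayed but cannot be interrupted or reshaped. Scheduling them is a mixed-integer problem. The usual remedy is to treat a large population as divisible and solve a convex program.

Davoudi, Chen and Qin [1] justify this practice when all starting times are chosen at the outset. Their relaxation-adjustment-rounding (RAR) algorithm has a sub-optimality independent of the number of loads, for arbitrary load shapes and Lipschitz convex costs. They name real-time scheduling under uncertainty as their first open direction, and suggest that their results could connect it to convex methods.

Real-time operation adds a difficulty. Choosing the loads that start now also chooses those that remain, and the remaining loads must serve every scenario that may follow. We show that whether this can be done at bounded cost depends on how diverse the load shapes are, and we locate the threshold.

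### A. Related literature

Gap bounds independent of the population size go back to the Shapley–Folkman lemma [2] and its use in unit commitment [3]. They grow with the number of coupling constraints. In a stochastic problem there is one such constraint per node of the scenario tree, so these bounds are uninformative for rich uncertainty.

Dentcheva and Römisch [4] compare the duality gaps of different decompositions of multistage problems. Dey, Molinaro and Xu [5] study random two-stage packing instances. Independent rounding, analyzed for smooth costs by Bonnans et al. [6], removes the dependence on the tree, but for Lipschitz costs it gives only $O(\sqrt J)$. We know of no earlier result that determines the growth in $J$, uniformly over trees, at a fixed horizon and shape dimension.

The closest mathematical work concerns the approximation of zonoids in $\mathbb R^{n+1}$ by sums of $J$ segments. The optimal relative error is of order $J^{-1/2-3/(2n)}$ [7]–[9]. Our two-stage exponent has the same origin, and we borrow from this literature the idea of rounding within small groups. The problems differ in two ways. Our error is one-sided, which lowers the effective dimension from $m-1$ to $m-2$. Also, with several stages the relevant test functions are values of optimal stopping problems, to which the zonoid bounds do not apply.

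### B. Organization and contributions

Section II gives the model and Section III the algorithm. Section IV establishes the threshold, and Section V treats two-stage problems and prices. Proofs are in the appendices. Our contributions, compared with earlier bounds in Table I, are as follows.

(a) For shape dimension at most four, we give a real-time algorithm whose loss is independent of the number of loads and of the scenario tree. Arrivals, deadlines, shapes and costs may all be random.

(b) From dimension five on, we prove that the relaxation gap can grow polynomially in $J$.

(c) We find the exact order of the two-stage gap in every dimension $m\ge6$, and show that three stages are polynomially worse.

**Table I. Relaxation gap at a fixed horizon**

| Result | Decisions | Shape dimension | Gap |
|---|---|---|---|
| [1] | Fixed in advance | Any | $O(1)$ |
| Shapley–Folkman | Real time | Any | $O(\text{tree size})$ |
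| Independent rounding | Real time | Any | $O(\sqrt J)$ |
| Theorem 1 | Real time | $m\le4$ | $O(1)$ |
| Theorem 2 | Real time | $m\ge5$ | $J^{\Omega(1)}$ |
| Theorem 3 | Two stages | $m\ge6$ | $\Theta\big(J^{\frac12-\frac3{2(m-2)}}\big)$ |

## II. Model

An aggregator serves at most $J$ loads, called *jobs*, over periods $1,\dots,T$. Uncertainty is described by a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. The atoms of $\mathcal F_t$ are the *nodes* at time $t$. Their number is unrestricted.

**Notations:** We write $a_+=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm. The matrix $H_t$ delays a vector in $\mathbb R^T$ by $t-1$ periods. The positive constants $c,C$ may change from line to line. They depend only on $T$ in upper bounds and only on $m$ in lower bounds.

### A. Non-preemptive jobs

Job $j$ has a shape $p_j\in\mathbb R_+^T$, which vanishes after its duration $d_j$ and has energy $0<\|p_j\|_1\le E$. It may start in any period from $t_j^{\rm A}$ to $t_j^{\rm L}\le T-d_j+1$. These data may be random, but are known by period $t_j^{\rm A}$.

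All shapes lie in a union of $\kappa$ linear subspaces, each of dimension at most $m\le T$. We call $m$ the *shape dimension*. Rectangular loads have $m=1$ and $\kappa\le T$. Loads with four constant-power phases of arbitrary levels and lengths have $m=4$ and $\kappa\le T^4$.

### B. Cost model

Serving load $L(t)$ costs $\phi_t(L(t))$. The random function $\phi_t:\mathbb R\to\mathbb R$ is convex, $K$-Lipschitz and $\mathcal F_t$-measurable.

### C. Non-convex scheduling problem

A *schedule* consists of $\mathcal F_t$-measurable variables $s_j(t)\ge0$ that vanish at inadmissible starts and satisfy $\sum_ts_j(t)=1$. Its load and cost are
$$L=\sum_{j,t}s_j(t)H_tp_j,\qquad \Phi(s)=\mathbb E\sum_t\phi_t(L(t)).$$
Let $\Phi^\star$ be the minimum cost over binary schedules, and $\Phi^{\rm R}$ the minimum over all schedules. The worst-case gap is
$$\Gamma_{m,T}(J)=\sup\frac{\Phi^\star-\Phi^{\rm R}}{\kappa KE},$$
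where the supremum is over all instances and all trees.

For a baseline, start job $j$ when $\sum_{\tau\le t}s_j(\tau)$ first reaches an independent uniform threshold. This expresses each $s_j$ as a mixture of stopping times. Summing variances gives $\Phi^\star-\Phi^{\rm R}\le KE\sqrt{TJ}$.

## III. Real-Time Relaxation-Adjustment-Rounding Algorithm

We keep the three-step outline of [1], run it in every period $t$, and replace its last two steps. Those two steps use neither the costs nor the scenario probabilities.

*1) Relaxation:* Solve the convex problem conditional on the current node, with past starts fixed. Among the available jobs that have not started, those with $t_j^{\rm L}=t$ start now. Divide the rest into at most $\kappa T$ *batches*, each with a common subspace and a common last start $t^{\rm L}$.

Batches are handled separately. Let $x_j=1-s_j(t)$ be the deferred fraction of job $j$, and call the job *fractional* if $0<x_j<1$. A vector $w$ is *balanced* if $\sum_jw_jp_j=0$. Replacing $x$ by $x-w$ then preserves the load profile of the jobs that start now.

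*2) Adjustment:* Suppose a fractional job satisfies $p_j=\sum_{i\ne j}a_ip_i$, where $a_i\ge0$ and $i$ ranges over fractional jobs. Decrease $x_j$ at unit rate and increase each $x_i$ at rate $a_i$, until one of these coordinates becomes binary. Repeat while possible. Each test is a linear program, and there are at most $J$ moves.

**Example 1 (The direction matters).** Take shapes $(3,1),(2,2),(1,3)$ and $x=(\frac12,\frac12,\frac12)$. The adjustment gives $(\frac34,0,\frac34)$. The opposite move, to $(\frac14,1,\frac14)$, is also balanced. However, it destroys the option of later starting a portion with total shape $(\frac32,\frac12)$.

*3) Rounding:* The normalized shapes $q_j=p_j/\|p_j\|_1$ of the fractional jobs are now distinct vertices of their convex hull. They lie in an affine space of dimension at most $m-1$. Put $n=\max\{m-2,2\}$. Take orthonormal coordinates centered at one of the points, padding with zeros to reach dimension $n+1$.

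For each point, choose a nonzero linear functional that it minimizes over the set. Classify the points by the index and sign of a coefficient of largest magnitude. We call the $2(n+1)$ classes *charts*. Within a chart, let $z_j$ be that coordinate multiplied by that sign, and let $y_j\in(-2,2)^n$ collect the other coordinates.

A *round* takes disjoint groups $Q$, each consisting of $m+1$ fractional jobs of one chart. For each group, choose a nonzero balanced vector $w_Q$ supported on it. Scale it so that $|w_{Q,j}|\le\min\{x_j,1-x_j\}$, with equality for some $j\in Q$. With independent uniform signs $\xi_Q$, update
$$x\leftarrow x-\sum_Q\xi_Qw_Q. \tag{1}$$
Each group loses a fractional job with probability at least $1/2$.

For $m\le4$ we have $n=2$, and the groups come from the dyadic subdivisions of $[-2,2]^2$. Begin at a level that separates the points $y_j$. In each round, take one group from every square containing more than $m$ fractional jobs. When no such square remains, pass to the next coarser level.

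After the coarsest level, each chart has at most $m$ fractional jobs. Start these now, together with all jobs having $x_j=0$.

## IV. Performance of the Algorithm

### A. Analysis for shape dimension at most four

Apart from the relaxations, the algorithm uses polynomially many linear programs and, in expectation, polynomially many rounds.

**Theorem 1 (Sub-optimality bound).** *If $m\le4$, the algorithm produces a binary schedule with expected cost at most*
$$\Phi^{\rm R}+C_T\,\kappa KE,$$
*where $C_T$ depends only on $T$. For $m\le2$, one may take $C_T=2mT^2$.*

The proof rests on four lemmas. In all lemmas and proofs we normalize $K=E=1$.

Fix a node and a batch, and condition on that node. For a random vector $\lambda\in[-1,1]^T$, not necessarily adapted, define
$$g_\lambda(p)=\max_\tau\mathbb E\,\lambda^\top H_\tau p,$$
where $\tau$ ranges over stopping times in $\{t+1,\dots,t^{\rm L}\}$. For $\tau>t$, write $s_j(\tau)=x_j\theta_j(\tau)$, where $\theta_j$ is an adapted distribution over these starts. Put
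$$c_j(\lambda)=\mathbb E\sum_\tau\theta_j(\tau)\lambda^\top H_\tau p_j,\qquad r_j(\lambda)=g_\lambda(p_j)-c_j(\lambda)\ge0.$$

**Lemma 1 (Repairing the future).** *Let $w$ be balanced, with $0\le x-w\le1$. There is a schedule with deferred fractions $x-w$, changed only for this batch at this node and its descendants, whose load $L'$ satisfies*
$$\mathbb E\|L'-L\|_1\le\Delta(w):=\max_\lambda\sum_j\big[w_jg_\lambda(p_j)-x_jr_j(\lambda)\big].$$

This is a dynamic version of the duality behind Blackwell's comparison of experiments [10].

**Lemma 2 (Lossless adjustment).** *Every move of the adjustment step has $\Delta(w)=0$.*

For $w$ supported on a chart, let $\mu_w$ be the signed measure with mass $w_j\|p_j\|_1$ at $y_j$.

**Lemma 3 (Dimension reduction).** *For each chart there are convex $C$-Lipschitz functions $G_\lambda$ on $\mathbb R^n$ with the following property. If $w$ is balanced and supported on the chart, then $\mu_w$ annihilates affine functions and*
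$$\sum_jw_jg_\lambda(p_j)=\mu_w(G_\lambda).$$

**Lemma 4 (Loss of a round).** *Let $m\le4$. There is $\gamma=\gamma(T)>0$ such that every round on squares of side $\delta$ has $\mathbb E_\xi\Delta\le C\delta^\gamma$.*

Convexity alone gives a constant loss per round, which would accumulate over the levels. The decay in Lemma 4 holds because stopping values with a fixed horizon form a strictly smaller class, in metric entropy, than all convex functions.

### B. Necessity of the dimension bound

For $m\ge5$, define
$$\alpha_m=\frac12-\frac3{2(m-2)},\qquad \beta_m=\alpha_m+\frac{m-3}{2(m-2)(2m-3)}.$$
In particular, $\beta_5=1/21$.

**Theorem 2 (Unbounded gap).** *For $m\ge5$, $T\ge4m+3$ and all large $J$,*
$$\Gamma_{m,T}(J)\ge c\,J^{\beta_m}/\sqrt{\log J}.$$
*This holds even if all jobs are known in advance, have duration $m$ and share one window, the costs are $|L(t)-R(t)|$ for a random supply $R$, and information arrives only twice.*

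**Corollary 1 (Threshold).** *For each $T\ge23$, the gap $\Gamma_{m,T}(J)$ is bounded in $J$ if and only if $m\le4$.*

In the construction, the shapes lie on a paraboloid. The first update asks for the jobs on one side of a random hyperplane. The second makes the cost sensitive to errors on many small patches of that hyperplane at once. No binary first decision is accurate on most of these patches.

## V. Extensions

### A. The exact rate for two stages

An instance is *two-stage* if, for some $t_0$, the field $\mathcal F_{t_0}$ is trivial and $\mathcal F_{t_0+1}=\mathcal F_T$. Let $\Gamma^{(2)}_{m,T}(J)$ be the worst-case gap over these instances.

**Theorem 3 (Two-stage gap).** *For $m\ge6$, $T\ge3m+2$ and all large $J$,*
$$cJ^{\alpha_m}\le\Gamma^{(2)}_{m,T}(J)\le CJ^{\alpha_m}.$$
*Also, $\Gamma^{(2)}_{5,T}(J)\le C\log(2J)$. Given solutions of the relaxations, both upper bounds are attained in expectation by an algorithm that runs in expected polynomial time for fixed $T$.*

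Since $\beta_m>\alpha_m$, a second information update makes the relaxation polynomially less accurate. Since $\alpha_m\to1/2$, no bound valid for all shapes improves the exponent of independent rounding.

### B. Decentralization

Suppose adapted prices are posted to the job owners and to a supplier with costs $\phi_t$. Their total expected gain from deviating from a binary schedule $s$ equals $\Phi(s)$ minus the Lagrangian dual value at those prices. The largest dual value is $\Phi^{\rm R}$. Hence $\Phi^\star-\Phi^{\rm R}$ is the least total expected compensation for lost opportunities needed to support any binary schedule. Theorems 1–3 therefore also describe the growth of this compensation.

## VI. Concluding Remarks

The population-independent accuracy of convex relaxation survives real-time operation for loads with four power phases, and can fail with five. For two stages and $m\ge6$, we have determined its rate of failure up to constants.

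Three questions remain. With three or more stages and $m\ge5$, we only place the exponent between $\beta_m$ and $1/2$. With two stages and $m=5$, we do not know whether the gap is bounded. Finally, our constant $C_T$ for $m=3,4$ grows rapidly with $T$, and its true order is open.

## Appendix A: Proofs for Section IV-A

Let $\mathcal N_p(\mathcal A,\eta)$ be the covering number of $\mathcal A$ at radius $\eta$ in the $p$-norm. We use three standard inequalities [11]. For bounded $\mathcal A\subset\mathbb R^M$ and a vector $\xi$ of independent signs or standard Gaussians, Dudley's inequality states
$$\mathbb E\sup_{a\in\mathcal A}\xi^\top a\le C\int_0^{\operatorname{diam}\mathcal A}\sqrt{\log\mathcal N_2(\mathcal A,u)}\,du. \tag{2}$$
Let $W$ be the left side in the Gaussian case. Sudakov's inequality gives $\log\mathcal N_2(\mathcal A,u)\le CW^2/u^2$. The dual Sudakov inequality covers a Euclidean ball of radius $u$ by $\exp(Cu^2\log(2M)/\eta^2)$ cubes of radius $\eta$. Optimizing over $u$ yields
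$$\log\mathcal N_\infty(\mathcal A,\eta)\le CW\sqrt{\log(2M)}/\eta. \tag{3}$$

*Proof of Lemma 1.* Put $x'=x-w$, and let $\theta'_j$ be new adapted distributions over the later starts. Since $w$ is balanced,
$$L-L'=\sum_{j,\tau}\big(x_j\theta_j(\tau)-x'_j\theta'_j(\tau)\big)H_\tau p_j.$$
We have $\mathbb E\|L-L'\|_1=\max_\lambda\mathbb E\lambda^\top(L-L')$. Both $\theta'$ and $\lambda$ range over polytopes, and adapted distributions are mixtures of stopping times. The minimax theorem gives
$$\min_{\theta'}\mathbb E\|L-L'\|_1=\max_\lambda\sum_j\big[x_jc_j(\lambda)-x'_jg_\lambda(p_j)\big]=\Delta(w).\qquad\blacksquare$$

*Proof of Lemma 2.* The function $g_\lambda$ is a maximum of linear functions, so $g_\lambda(p_j)\le\sum_ia_ig_\lambda(p_i)$. Thus the expression defining $\Delta(w)$ is nonpositive for every $\lambda$. It vanishes at $\lambda=0$. ∎

*Proof of Lemma 3.* By the definition of a chart, there are vectors $\nu_j$ with $\|\nu_j\|_\infty\le1$ such that $z_i\ge z_j+\nu_j^\top(y_i-y_j)$ for all $i,j$ in it. Hence
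$$f(y)=\max_j\{z_j+\nu_j^\top(y-y_j)\}$$
is convex and $\sqrt n$-Lipschitz, and $f(y_j)=z_j$. Let $q(y,z)$ be the affine, 1-Lipschitz map from coordinates back to $\mathbb R^T$. Set
$$G_\lambda(y)=g_\lambda\big(q(y,f(y))\big)+\sqrt T f(y).$$

Let $\mathcal G_0$ be the class obtained by replacing $g_\lambda$ in this formula by a linear function with coefficients in $[-1,1]$. Each member is an affine function plus $af$, with $0\le a\le2\sqrt T$. It is therefore convex and $C$-Lipschitz. So is $G_\lambda$, which is a maximum of such members.

Shapes are nonnegative, so balance gives both $\sum_jw_j\|p_j\|_1=0$ and $\sum_jw_j\|p_j\|_1q_j=0$. Thus $\mu_w$ annihilates affine functions and $f$. The identity follows from the positive homogeneity of $g_\lambda$. ∎

*Proof of Lemma 4.* Define
$$\mathcal G_{k+1}=\operatorname{conv}\{\max(G,G'):G,G'\in\mathcal G_k\}.$$
These classes increase with $k$. Their members are convex, $C$-Lipschitz, and bounded by $C$ on $[-2,2]^2$. Backward induction computes $g_\lambda$ by alternating conditional expectations and maxima with the linear functions $\mathbb E[\lambda\mid\mathcal F_\tau]^\top H_\tau p$. Both operations commute with adding $\sqrt Tf$. Hence $G_\lambda\in\mathcal G_T$, whatever the tree.

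A *$\delta$-system* assigns at most five signed measures to each closed dyadic square of side $\delta$. Each measure is supported in its square, has total variation at most five, and annihilates affine functions. Let $a(G)$ be the vector of their integrals against $G$.

*Step 1: Size of the integrals.* For convex $C$-Lipschitz $G$, we claim
$$\|a(G)\|_\infty\le C\delta,\qquad\|a(G)\|_1\le C. \tag{4}$$
The first bound follows from the Lipschitz property. For the second, subtract a supporting affine function at the center of a square. The remainder is nonnegative and is largest at a corner. It is therefore at most the sum of $G$ over the corners minus four times its value at the center. This is the sum of the two diagonal second differences. Along a diagonal line of the grid, first differences are monotone and bounded by $C\delta$, so second differences sum to at most $C\delta$. There are $O(1/\delta)$ such lines, which proves (4).

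Call a subclass $\mathcal H\subseteq\mathcal G_T$ *$\gamma$-small*, where $0<\gamma\le1/2$, if
$$\log\mathcal N_\infty(\mathcal H,\eta)\le C\eta^{\gamma-1}\quad\text{for all }\eta>0,$$
in the uniform norm on the square.

*Step 2: Small classes have small width.* By (4),
$$|a(G)|\le C\sqrt\delta,\qquad|a(G)-a(G')|^2\le C\|G-G'\|_\infty.$$
If $\mathcal H$ is $\gamma$-small, then (2) and the linearity of $a$ give, for signs or Gaussians,
$$\mathbb E\sup_{G\in\operatorname{conv}\mathcal H}\xi^\top a(G)\le C\int_0^{C\sqrt\delta}u^{\gamma-1}du\le C\delta^{\gamma/2}. \tag{5}$$

*Step 3: Convex hulls remain small.* Let $\mathcal H$ be $\gamma$-small and $G\in\operatorname{conv}\mathcal H$. It suffices to consider $\eta<1/2$. Let $I_\delta G$ be the piecewise bilinear interpolant on the grid of side $\delta$. Since $\|G-I_\delta G\|_\infty\le C\delta$, the function $G$ is within $\eta/2$ of
$$I_4G+\sum_{\delta\ge c\eta}(I_{\delta/2}G-I_\delta G).$$
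It suffices to cover each term at radius $\eta'=c\eta/\log(1/\eta)$. The first term has four bounded parameters.

The uniform norm of each difference is its largest absolute nodal value. Its values at the new nodes form a $\delta$-system with $O(\delta^{-2})$ members. If $\delta\ge\eta^{1/3}$, quantizing them gives log-covering number at most $C\eta^{-2/3}\log(1/\eta)$. If $\delta<\eta^{1/3}$, then (3) and (5) give at most $C\eta^{\gamma/6-1}\log^{3/2}(1/\eta)$. Summing over $O(\log(1/\eta))$ levels shows that $\operatorname{conv}\mathcal H$ is $(\gamma/7)$-small.

*Step 4: Induction.* The bounded finite-dimensional class $\mathcal G_0$ is $\frac12$-small. Taking pairwise maxima at most doubles log-covering numbers. By Step 3, $\mathcal G_T$ is $(7^{-T}/2)$-small. The measures $\mu_{w_Q}$ of a round form a $\delta$-system. The lemma now follows from Lemma 3, the inequality $r_j\ge0$, and (5). ∎

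*Proof of Theorem 1.* For the analysis, repair the schedule by Lemma 1 after every move. Adjustment costs nothing by Lemma 2.

At the start of a level, each square has at most $4m$ fractional jobs. The number of rounds in which it takes part is dominated by a sum of $3m$ geometric variables of mean two. A union bound over the squares shows that the level has at most $C\log(8/\delta)$ rounds in expectation. By Lemma 4, the expected loss in a chart is at most
$$C\sum_{\delta=4,2,1,\dots}\delta^\gamma\log(8/\delta)\le C.$$
Starting a leftover job changes the load by at most two in $\ell_1$. The expected loss in one period is thus at most $C\kappa$.

Let $V_t$ be the optimal conditional total cost of the relaxation solved in period $t$, and let $V_{T+1}$ be the realized cost. The repaired schedule agrees with the implemented starts, so it is feasible for the next relaxation. Hence $\mathbb EV_{t+1}\le\mathbb EV_t+C\kappa$. Since $\mathbb EV_1=\Phi^{\rm R}$, summing proves the bound. Fixing the random signs suitably gives a deterministic binary schedule with the same bound.

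If $m\le2$, adjustment leaves at most $m$ fractional jobs per batch. The loss per period is then at most $2m\kappa T$. ∎

## Appendix B: Proofs for Section IV-B

For a symmetric convex body $\mathcal K$, write $\|z\|_{\mathcal K}=\max_{\sigma\in\mathcal K}\sigma^\top z$. Call $\mathcal K\subseteq[-1,1]^M$ *large* if its volume is at least $2^{M-1}$. The next lemma adapts the determinant and trace methods of [12], [13] to an average of such norms.

**Lemma 5 (A point far from all binary vectors).** *Let $\mathcal K$ be large and $M\le J$. Let $B$ be a random $M\times J$ matrix such that, for some $b_0>0$,*
$$\|B\|_{\rm op}\le b_0,\qquad\mathbb E\|B\|_F^2\ge cMb_0^2,\qquad\mathbb EB^\top B\preceq C(Mb_0^2/J)I.$$
*Then some $x^0\in[0,1]^J$ satisfies $\mathbb E\|B(x^0-x)\|_{\mathcal K}\ge c'Mb_0$ for all $x\in\{0,1\}^J$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Take $b_0=1$. Stack $S=\lceil J/M\rceil$ independent copies $B_i$ of $B$ into a matrix $A$, which has at most $2J$ rows. For $Y=A^\top A$,
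$$\operatorname{tr}Y\le2J,\qquad\mathbb E\operatorname{tr}Y\ge cJ,\qquad\mathbb E\operatorname{tr}Y^2\le SM+S^2J(CM/J)^2\le CJ.$$
Thus an event $\mathcal E$ of probability at least a constant $c_0>0$ has $\operatorname{tr}Y\ge cJ$ and $\operatorname{tr}Y^2\le CJ$.

On $\mathcal E$, Cauchy–Schwarz shows that $k\ge cJ$ eigenvalues of $Y$ are at least $c$. By Cauchy–Binet, the squares of the $k\times k$ minors of $A$ sum to at least $c^k$. There are at most $8^J$ minors. Hence some submatrix $A_{U,V}$ has $|\det A_{U,V}|\ge c_1^J$.

By the Brunn–Minkowski inequality, the central section of a symmetric convex body is largest among parallel sections. Every coordinate section of $\mathcal K$ of dimension $l\ge1$ therefore has volume at least $2^{l-1}\ge1$. So the section $\mathcal K_U=\mathcal K^S\cap\mathbb R^U$ has volume at least one. The Blaschke–Santaló inequality [14] bounds the product of the volumes of $\mathcal K_U$ and its polar by $(2\pi e/k)^k$.

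Fix $x$, and choose $x^0$ uniformly in the cube. With $w=x^0-x$, put
$$X=\sum_i\|B_iw\|_{\mathcal K}\ge\|(Aw)_U\|_{\mathcal K_U}.$$
Condition on $A\in\mathcal E$ and on the coordinates of $x^0$ outside $V$. For a small enough constant $\eta>0$, the probability that $X\le\eta J$ is at most
$$c_1^{-J}(2\pi e\eta J/k)^k\le c_02^{-J-2}.$$

If a given $x^0$ has $\mathbb E\|Bw\|_{\mathcal K}\le c_0\eta J/(2S)$, then Markov's inequality gives $\mathbb P(\mathcal E,\ X\le\eta J)\ge c_0/2$. Such points $x^0$ therefore have measure at most $2^{-J-1}$. A union bound over $x$, together with $J/S\ge M/2$, completes the proof. ∎

Now put $n=m-2\ge3$. It suffices to treat $J=N^n$ with $N$ large. Let $y_1,\dots,y_J$ enumerate $\{1/N,\dots,1\}^n$. Let $h(y)=u^\top y-b$, where $u$ is uniform on the unit sphere and $b$ is independent and uniform on $[-n,n]$.

Fix a smooth radial function $\chi:\mathbb R^{n-1}\to[0,1]$ that equals one within radius $1/4$ and vanishes outside radius $1/2$. Divide $[0,1]^{n-1}$ into $M=\rho^{1-n}$ cubes of side $\rho$, with centers $o_i$. Put $\chi_i(y)=\chi((y'-o_i)/\rho)$, where $y'$ omits the last coordinate of $y$. Let $S_h$ be the matrix with entries $\chi_i(y_j)\mathbf 1\{h(y_j)>0\}$.

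**Lemma 6 (Imbalance across random hyperplanes).** *In each case below, there is $x^0\in[0,1]^J$ such that the bound holds for $w=x^0-x$ and all binary $x$.*

*(a)* $\mathbb E\big|\sum_jw_jh(y_j)_+\big|\ge cN^{(n-3)/2}$.

*(b) For a given large $\mathcal K$ and sufficiently large $N\rho$,* $\ \mathbb E\|S_hw\|_{\mathcal K}\ge c\sqrt{MN^{n-1}}$.

*Proof.* In (b), let $\psi$ be the backward difference of order $n+1$, with unit step, of $\mathbf 1\{s>0\}$. In (a), let $\psi$ be the difference of order $n+2$ of $s_+$, and use $M=1$, $\chi_1\equiv1$ and $\mathcal K=[-1,1]$. In both cases $\psi$ is bounded and supported in $[0,n+2]$, with $\|\psi\|_2>0$ and $|\hat\psi(\tau)|\le C\min\{|\tau|^n,|\tau|^{-1}\}$. Define
$$B_{ij}=\mathbf 1\{|u_n|\ge1/2\}\,\chi_i(y_j)\,\psi(Nh(y_j)).$$

The rows have disjoint supports, and each grid line in the last direction contributes $O(1)$ nonzero entries. So we may take $b_0^2=CN^{n-1}/M$. Integrating over $b$ gives
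$$\mathbb E\|B\|_F^2=\frac cN\sum_{i,j}\chi_i(y_j)^2\ge cN^{n-1}.$$

For any vector $a$, put $\hat a(\zeta)=\sum_ja_je^{-\mathrm iN\zeta^\top y_j}$. Plancherel's identity in $b$ and polar coordinates give
$$\mathbb E\Big(\sum_ja_j\psi(Nh(y_j))\Big)^2\le\frac CN\int_{\mathbb R^n}\frac{|\hat\psi(|\zeta|)|^2}{|\zeta|^{n-1}}|\hat a(\zeta)|^2d\zeta\le\frac CN|a|^2.$$
The last step holds because the weight is at most $C(1+|\zeta|)^{-n-1}$, while $\hat a$ is $2\pi\mathbb Z^n$-periodic with mean square $|a|^2$. Apply this to $a_j=\chi_i(y_j)w_j$ and sum over $i$. This gives $\mathbb EB^\top B\preceq(C/N)I$. Lemma 5 now provides $x^0$ with
$$\mathbb E\|Bw\|_{\mathcal K}\ge c\sqrt{MN^{n-1}}.$$

Finally, expand the finite difference defining $\psi$. It involves the offsets $b+l/N$ with $0\le l\le n+2$. Whenever $B\ne0$, these all have absolute value at most $\sqrt n+1\le n$. The triangle inequality and a shift of $b$ therefore bound $\mathbb E\|Bw\|_{\mathcal K}$ by $CN\,\mathbb E|\sum_jw_jh(y_j)_+|$ in (a), and by $C\,\mathbb E\|S_hw\|_{\mathcal K}$ in (b). ∎

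*Proof of Theorem 2.* We first use continuous distributions, and make the tree finite in Step 4.

*Step 1: The instance.* Job $j$ has duration $m$ and shape
$$p_j=\frac1{3m}\big(1,\ 1+y_{j1},\dots,1+y_{jn},\ 1+|y_j|^2\big).$$
Its energy is at most one. Put $t_i=1+(i-1)(m+1)$, and allow all starts from $1$ to $t_4$.

The function $h$ is revealed at $t_2$. An independent function $h'(y)=v^\top y-b'$ is revealed at $t_3$. Here $b'$ is uniform on $[-n,n]$ and independent of $v$. With probability $1-1/n$, the vector $v$ is a uniform unit vector with $v_n=0$. Otherwise it is $\pm e_n$, with equal probabilities. Both $u$ and $v$ have mean zero and covariance $I/n$. Hence, on the unit cube,
$$\mathbb Eh(y)_+=\mathbb Eh'(y)_+=P(y):=\frac{n^2+|y|^2/n}{4n}. \tag{6}$$

For a vector $x^0$ chosen below, define a reference schedule $s^0$. The fraction $1-x^0_j$ starts at $t_1$. The rest starts at $t_2$ if $h(y_j)\le0$. Otherwise it starts at $t_3$ if $h'(y_j)\le0$, and at $t_4$ if not. Let $R$ be the load of $s^0$, and set $\phi_t(L)=|L-R(t)|$. These costs are adapted, and $\Phi^{\rm R}=0$.

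Consider any binary schedule. A job that starts outside $\{t_i\}$ draws at least $1/(3m)$ in some period $i(m+1)$, where $R$ vanishes. Delaying all such jobs to the next $t_i$ preserves adaptedness and multiplies the cost by at most $1+6m$. We may thus assume that all starts lie in $\{t_i\}$.

Let $Z$ be the realized cost. The blocks beginning at the times $t_i$ are disjoint. Any function in $\mathcal Q=\operatorname{span}\{1,y_1,\dots,y_n,|y|^2\}$, where the subscripts here denote coordinates, is a linear functional of the shape. Therefore, for any $\ell_i\in\mathcal Q$ bounded by $C$ on the unit cube,
$$\sum_{i,j}\big(s^0_j(t_i)-s_j(t_i)\big)\ell_i(y_j)\le CZ. \tag{7}$$

The first decision $x_j=1-s_j(1)$ is binary and deterministic. Put $w=x^0-x$ and $D(h)=\sum_jw_jh(y_j)_+$. Taking $\ell_1=\pm P$ and all other $\ell_i=0$ in (7) gives
$$|\mathbb ED(h)|\le C\,\mathbb EZ. \tag{8}$$

*Step 2: Perturbations generated by the last stage.* We write the bumps $\chi_i$ as mixtures of ramps, as in the theory of shallow neural networks [15]. Fourier inversion in polar coordinates shows that $\chi(y')$ is the average of $\varphi(v^\top y')$ over unit vectors $v\in\mathbb R^{n-1}$, where
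$$\varphi(s)=c\int_{\mathbb R}|\tau|^{n-2}\hat\chi(|\tau|)e^{\mathrm i\tau s}d\tau.$$
All derivatives of $\varphi$ are bounded. Two integrations by parts give $|\varphi''(s)|\le C(1+|s|)^{-2}$. By Taylor's formula on $[-n,n]$, the function $\chi_i(y)$ equals an affine function plus $\mathbb E[k_i(v,b')h'(y)_+]$ on the unit cube, where
$$k_i(v,b')=\frac{2n^2}{n-1}\,\rho^{-2}\varphi''\Big(\frac{b'-v^\top(o_i,0)}\rho\Big)\mathbf 1\{v_n=0\}.$$

A slab of width $\rho$ contains $O(\rho^{2-n})$ centers. Thus $\sum_ik_i^2\le C\rho^{-n-2}$ everywhere. Choose
$$\rho=\big\lceil N^{(n+1)/(2n+1)}\big\rceil^{-1},\qquad\varepsilon=c\,\rho^{(n+2)/2}/\sqrt{\log N},$$
and define
$$\mathcal K=\Big\{\sigma\in[-1,1]^M:\ \varepsilon\sup_{v,b'}\Big|\sum_i\sigma_ik_i(v,b')\Big|\le1\Big\}.$$
On $\{v_n=0\}$, the sum is $CM\rho^{-3}$-Lipschitz in $(v,b')$. Apply Hoeffding's inequality for uniform $\sigma$ on a net of size polynomial in $N$. This shows that $\mathcal K$ is large if the constant in $\varepsilon$ is small. Since $N\rho\to\infty$, we may take $x^0$ from Lemma 6(b).

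For $\sigma\in\mathcal K$, put $e_\sigma=\varepsilon\sum_i\sigma_i\chi_i$ and $k_\sigma=\varepsilon\sum_i\sigma_ik_i$. Then $|e_\sigma|\le\varepsilon$, $|k_\sigma|\le1$, and
$$e_\sigma=a_\sigma+\mathbb E[k_\sigma h'_+]$$
for an affine function $a_\sigma$. This identity also bounds $a_\sigma$ by $C$ on the cube.

*Step 3: The cost of a binary schedule.* Condition on $h$ and fix $\sigma\in\mathcal K$. In (7), take
$$\ell_1=\ell_2=0,\qquad\ell_3=h+a_\sigma-P,\qquad\ell_4=\ell_3+(1+k_\sigma)h'.$$
Since $1+k_\sigma\ge0$, the reference schedule chooses the larger of $\ell_3$ and $\ell_4$. By (6), this maximum has conditional expectation $h+e_\sigma$.

The reference schedule therefore contributes $\sum_jx^0_j(h+e_\sigma)(y_j)\mathbf 1\{h(y_j)>0\}$ in conditional expectation. The binary schedule must decide at $t_2$ without seeing $h'$, so it contributes at most $\sum_jx_j(h+e_\sigma)(y_j)_+$. Moreover,
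$$(h+e_\sigma)_+\le(h+e_\sigma)\mathbf 1\{h>0\}+\varepsilon\mathbf 1\{|h|\le\varepsilon\}.$$
Maximizing over $\sigma$ gives
$$C\,\mathbb E[Z\mid h]\ge D(h)+\varepsilon\|S_hw\|_{\mathcal K}-\varepsilon\,\#\{j:|h(y_j)|\le\varepsilon\}. \tag{9}$$
Take expectations, and use (8) and Lemma 6(b):
$$C\,\mathbb EZ\ge c\,\varepsilon\sqrt{MN^{n-1}}-N^n\varepsilon^2.$$
The ratio of the second term to the first is at most $CN^{(n+1)/2}\rho^{n+1/2}/\sqrt{\log N}$, which tends to zero. Hence
$$\mathbb EZ\ge\frac{c\,\rho^{3/2}N^{(n-1)/2}}{\sqrt{\log N}}\ge\frac{c\,N^{(n^2-2n-2)/(2n+1)}}{\sqrt{\log N}}\ge\frac{c\,J^{\beta_m}}{\sqrt{\log J}}.$$

*Step 4: A finite tree.* Keep $x^0$, $\mathcal K$ and the functions $a_\sigma$ fixed. Step 3 uses the law of $h'$ only through the expectations of $h'(y_j)_+$ and $k_ih'(y_j)_+$. It uses the law of $h$ only through the expectations of $h(y_j)_+$ and of the three terms on the right of (9), for the finitely many binary $x$. The mean of a bounded finite-dimensional random vector is a convex combination of finitely many of its values. Both laws can thus be replaced by finitely supported ones that preserve all these expectations. ∎

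## Appendix C: Proofs for Section V

*Proof of Theorem 3, lower bound.* Use the jobs of Appendix B with last start $t_3$, and reveal only $h$, at $t_2$. Take $x^0$ from Lemma 6(a). The reference schedule starts the deferred fraction at $t_2$ if $h(y_j)\le0$, and at $t_3$ otherwise. Define the costs from its load as before. Inequalities (7) and (8) still hold.

Taking $\ell_3=h$ and $\ell_1=\ell_2=0$ in (7) gives $D(h)_+\le CZ$. With Lemma 6(a) and (8),
$$cJ^{\alpha_m}=cN^{(n-3)/2}\le\mathbb E|D|=2\,\mathbb ED_+-\mathbb ED\le C\,\mathbb EZ.$$
The tree is made finite as in Step 4, now preserving the expectations of $h(y_j)_+$ and of $|D|$ for every binary $x$. ∎

For the upper bound, we replace the dyadic rule by another choice of groups. It combines the reweighting method of Chazelle and Welzl [16] with Dudley's idea of controlling positions and normals together [17].

**Lemma 7 (Groups with little curvature).** *Let $n=m-2\ge3$. Suppose a chart has $F\ge2m+2$ fractional jobs, and put $\delta=F^{-1/n}$. One can find $\lfloor F/(2m+2)\rfloor$ disjoint groups such that, for every deterministic $\lambda\in[-1,1]^T$, the numbers $a_Q=\sum_jw_{Q,j}g_\lambda(p_j)$ satisfy*
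$$\|a\|_\infty\le C\delta,\qquad\|a\|_1\le CF\delta^2.$$

*Proof.* Let $\Lambda$ be the grid of spacing $1/F$ in $[-1,1]^T$. Fix subgradients of $G_\lambda$ at the points $y_j$, and put
$$D_Q(\lambda)=\sum_{i,j\in Q}\big(\nabla G_\lambda(y_i)-\nabla G_\lambda(y_j)\big)^\top(y_i-y_j).$$
Each summand is nonnegative, and bounds the excess of $G_\lambda(y_i)$ over the supporting affine function at $y_j$. Lemma 3 therefore gives $|a_Q|\le D_Q(\lambda)$.

Give each $\lambda\in\Lambda$ initial weight one, and choose the groups in sequence. Let $\zeta_j$ be the weighted average of $\nabla G_\lambda(y_j)$. At least $F/2$ points are unused, and the vectors $y_j+\zeta_j$ lie in a bounded subset of $\mathbb R^n$. By the pigeonhole principle, $m+1$ of them lie within distance $C\delta$ of each other. These form the next group $Q$. We have
$$|y_i-y_j|^2+2(\zeta_i-\zeta_j)^\top(y_i-y_j)\le|y_i+\zeta_i-y_j-\zeta_j|^2,$$
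and both terms on the left are nonnegative. So $Q$ has diameter at most $C\delta$, and the weighted average of $D_Q(\lambda)$ is at most $C\delta^2$. The diameter bound also gives $D_Q(\lambda)\le C\delta$ for every $\lambda$, which proves the first claim.

Multiply the weight of $\lambda$ by $1+D_Q(\lambda)/\delta$. The total weight grows by a factor of at most $1+C\delta$, so it ends at most $|\Lambda|e^{CF\delta}$. Since $D_Q/\delta\le C$, taking logarithms gives
$$\sum_QD_Q(\lambda)\le C\delta\big(F\delta+\log|\Lambda|\big)\le CF\delta^2\qquad(\lambda\in\Lambda).$$
Moving an arbitrary $\lambda$ to the grid changes each $g_\lambda(p_j)$ by at most $1/F$. It thus changes $\|a\|_1$ by at most $1\le F\delta^2$. ∎

*Proof of Theorem 3, upper bound.* Solve the relaxation, and process $t=1,\dots,t_0$ in turn. For each job available at $t$ with $t_j^{\rm L}>t_0$, let $u_j$ be the total fraction that starts either at $t$ or after $t_0$. If $u_j>0$, regard this part as a job of shape $u_jp_j$, whose later starts are $t_0+1,\dots,t_j^{\rm L}$. Lemmas 1–3 and 7 hold unchanged with this set of later starts.

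Form batches, adjust, and form charts. In each chart, perform rounds (1) with the groups of Lemma 7 until fewer than $2m+2$ fractional parts remain. Assign those to time $t$. For the analysis, repair the schedule after every move.

*Step 1: One round.* The scenario is known at all later starts. Hence $\Delta$ is an average, over scenarios, of maxima over deterministic $\lambda$. Fix a scenario and compute $c_j$ and $r_j$ in it. Let $A=C\delta$ and $B=CF\delta^2$ be the bounds of Lemma 7. Put
$$v_Q=\sum_jw_{Q,j}c_j(\lambda),\qquad r=\sum_jx_jr_j(\lambda).$$
We must bound $\mathbb E_\xi\max_\lambda(\xi^\top a-r)$.

The vector $v$ is linear in $\lambda$. It therefore lies in a subspace $\mathcal V$ of dimension at most $T$, which does not depend on the current signs. Since $|w_{Q,j}|\le x_j$, we have $\|a-v\|_1\le r$. Let $[v]$ be $v$ with its entries clipped to $[-A,A]$. Clipping brings $v$ no farther from $a$, so
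$$\xi^\top a-r\le\xi^\top[v].$$
If the left side is positive, then $r\le B$, and so $\|v\|_1\le2B$. Consequently,
$$\max_\lambda(\xi^\top a-r)\le\sup\{\xi^\top[v]:v\in\mathcal V,\ \|v\|_1\le2B\}.$$

For $0<\eta\le1$, this ball in $\mathcal V$ has an $\ell_1$-net of radius $2B\eta$ and size at most $(3/\eta)^T$. Also, $|[v]-[v']|^2\le2A\|v-v'\|_1$. Inequality (2), averaged over scenarios, gives
$$\mathbb E_\xi\Delta\le C\sqrt{AB}\le C\sqrt{F\delta^3}=CF^{\alpha_m}.$$

*Step 2: All rounds.* Let $F_k$ be the number of fractional parts before round $k\ge0$, set to zero after stopping. Each round removes a constant fraction of them in expectation, so $\mathbb EF_k\le(1-c)^kJ$. For $m\ge6$, Jensen's inequality bounds the expected loss in a chart by
$$C\sum_k(\mathbb EF_k)^{\alpha_m}\le CJ^{\alpha_m}.$$
For $m=5$, the loss is at most $C\sum_k\min\{1,\mathbb EF_k\}\le C\log(2J)$. At most $C\kappa$ charts are processed, and the leftover parts cost $C$ in each.

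*Step 3: Completion.* After time $t$ is processed, each job has no mass at $t$ or no mass after $t_0$. Both properties persist. In the end, every job is entirely early or entirely late.

Consider the early schedules of the early jobs that produce their current total load. This polytope has one equation per job and $T$ further equations, so at a vertex at most $T$ jobs are fractional. Rounding them costs at most $2T$. When the scenario is revealed, solve the deterministic relaxation for the remaining jobs and round it in the same way, at a further cost of at most $2T$.

The grid $\Lambda$ has at most $(2J+1)^T$ points. The procedure therefore takes expected polynomial time for fixed $T$. ∎
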